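# Worst-case optimal shift sequences for the single-step HSS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-step Hermitian and skew-Hermitian splitting (SHSS) iteration with a shift that changes from step to step. The shifts may depend only on a lower bound $\lambda>0$ for the Hermitian part and an upper bound $\sigma$ for the norm of the skew-Hermitian part. The two parts need not commute. Real shifts cannot improve the known worst-case factor $\delta=\sigma/\sqrt{\lambda^2+\sigma^2}$. We prove that with complex shifts, in exact arithmetic, the optimal worst-case asymptotic factor is $q=\sigma/(\lambda+\sqrt{\lambda^2+\sigma^2})$. It is attained by increasingly long sweeps of imaginary Chebyshev shifts in a particular order, and exchanging two adjacent shifts can destroy the rate of a sweep. We also find an optimal cycle of two shifts, whose worst-case spectral radius is exactly $\delta q$.

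*Keywords:* Non-Hermitian matrix; SHSS method; Complex shifts; Noncommuting matrices; Convergence

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A=H+S,\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*),\tag{1.1}$$

with $H$ positive definite. The HSS method of Bai, Golub and Ng [1] alternates between shifted solves with $H$ and with $S$. Li and Wu [2] dropped the second solve and obtained the single-step HSS (SHSS) method; see [3,4] for related schemes. We allow the shift in their method to vary.

**The SHSS method with variable shifts:** Given $x^{(0)}$ and $\alpha_1,\alpha_2,\ldots$, compute

$$(\alpha_kI+H)x^{(k)}=(\alpha_kI-S)x^{(k-1)}+b,\qquad k=1,2,\ldots.\tag{1.2}$$

After $k$ steps the error has been multiplied by

$$E_k=T_{\alpha_k}\cdots T_{\alpha_1},\qquad T_\alpha=(\alpha I+H)^{-1}(\alpha I-S).$$

For $\lambda,\sigma>0$, let $\mathcal A$ be the class of complex matrices, of all orders, with $H\succeq\lambda I$ and $\|S\|_2\le\sigma$. Shifts are taken from $\mathbb C\setminus(-\infty,-\lambda]$, so that (1.2) is defined on all of $\mathcal A$. Put

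$$\kappa=\frac\sigma\lambda,\qquad \delta=\frac{\sigma}{\sqrt{\lambda^2+\sigma^2}},\qquad q=\frac{\sigma}{\lambda+\sqrt{\lambda^2+\sigma^2}}.$$

By [2], the constant shift $\alpha=\sigma^2/\lambda$ gives $\rho(T_\alpha)\le\delta$ on $\mathcal A$, however large $\|H\|_2$ is. For large $\kappa$, this means about $2\kappa^2$ steps to reduce the error by a factor $e$. We ask for the best factor that a sequence of shifts can guarantee on the same class.

If $H$ and $S$ commute, then $E_k=p(-H)^{-1}p(S)$ with $p(\zeta)=\prod_j(\alpha_j-\zeta)$. This leads to a scalar Chebyshev problem, solved by Freund and Ruscheweyh [5]. In general the matrices $T_\alpha$ do not commute, and this reduction is unavailable. The same obstacle is classical for alternating direction methods [6], where Pearcy [7] used monotone parameter sequences to obtain convergence.

Complex parameters have been used in the stationary HSS method by Gu [8], in Euler time stepping by George, Jung and Mangan [9], and in gradient descent-ascent for bilinear problems by Shugart and Altschuler [10]. Bok and Altschuler [11] accelerate a splitting method by varying real step sizes when both parts are subgradients of convex functions. We know of no earlier determination of the optimal factor for (1.2).

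In this paper we show that the optimal worst-case asymptotic factor is $q$, which corresponds to about $\kappa$ steps. Thus noncommutativity costs nothing asymptotically, provided that the shifts are suitably ordered. We also show that two conjugate shifts, used alternately, already reduce the asymptotic count from about $2\kappa^2$ to about $2\kappa$, and that no other pair does better on $\mathcal A$.

## 2. Convergence analysis

We write $\|\cdot\|$ for the operator norm and $\operatorname{sp}$ for the spectrum, and we identify scalars with multiples of $I$. Scaling $A$ and the shifts together leaves $E_k$ unchanged, so **in all proofs we take $\sigma=1$**. Then

$$q^2+2\lambda q=1,\qquad 1+q^2=2q\sqrt{1+\lambda^2},\qquad q=e^{-\operatorname{arsinh}\lambda}.\tag{2.1}$$

We begin with two lower bounds that follow from standard scalar inequalities.

**Theorem 2.1.** *For any shifts $\alpha_1,\ldots,\alpha_k$, we have $\sup_{\mathcal A}\|E_k\|\ge q^k$. If the shifts are real, then $\sup_{\mathcal A}\|E_k\|\ge\delta^k$.*

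**Proof.** For $A=\lambda+is$ with $-1\le s\le1$, we have $E_k=p(is)/p(-\lambda)$, where $p$ has degree $k$. Bernstein's lemma [12] gives $|p(-\lambda)|\le q^{-k}\max_{[-i,i]}|p|$, which is the first claim. For real $\alpha$, the Cauchy–Schwarz inequality gives $|\alpha+\lambda|\le|\alpha-i|\sqrt{1+\lambda^2}$. Hence $|T_\alpha|\ge\delta$ for $A=\lambda+i$. □

Both upper bounds use the following description of two consecutive steps. We shall need it for bounded operators on a Hilbert space as well as for matrices.

**Lemma 2.1.** *Let $\alpha\ne\beta$, let $\alpha+H$ and $\beta+H$ be invertible, and put $p(\zeta)=(\zeta-\alpha)(\zeta-\beta)$. If $z\notin\{0,-1\}$, then $z^2\in\operatorname{sp}(T_\beta T_\alpha)$ if and only if*

$$Q(z)=z^2p(-H)+z(HS-SH)-p(S)$$

*is not invertible.*

**Proof.** Write $\alpha=c+ia$ and $\beta=c-ia$ with $a,c\in\mathbb C$, and put $G=c+H$, $L=c-S$. The operators

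$$\begin{pmatrix}z(G+ia)&-(L+ia)\\-(L-ia)&z(G-ia)\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}zG-L&ia(z+1)\\ia(z-1)&zG+L\end{pmatrix}$$

are similar by means of $2^{-1/2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$. Eliminating the upper left block of the first leaves $z^{-1}(\beta+H)(z^2-T_\beta T_\alpha)$. Eliminating the upper right block of the second leaves a nonzero multiple of $(zG+L)(zG-L)+a^2(z^2-1)=Q(z)$. □

**Theorem 2.2.** *Let*

$$\alpha_\pm=\frac\sigma2\left(q\pm i\sqrt{2+q^2}\right).\tag{2.2}$$

*Then $\rho(T_{\alpha_-}T_{\alpha_+})\le\delta q$ for every $A\in\mathcal A$. Moreover, for $A=\operatorname{diag}(\lambda,\lambda+i\sigma,\lambda-i\sigma)$, every pair of shifts satisfies $\rho(T_\beta T_\alpha)\ge\delta q$.*

**Proof.** For (2.2) we have $p(\zeta)=\zeta^2-q\zeta+r$ with $r=(1+q^2)/2$, and (2.1) gives $r/p(-\lambda)=\delta q$. Suppose that $z^2$ is an eigenvalue with $|z|^2>\delta q$, the root $z$ being chosen different from $-1$. By Lemma 2.1 there is a unit vector $x$ with $Q(z)x=0$. Write

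$$Hx=gx+u,\qquad Sx=i\xi x+v,\qquad u,v\perp x.$$

Here $g\ge\lambda$, $\xi$ is real, and $t:=\xi^2+\|v\|^2\le1$. The equation $x^*Q(z)x=0$ reads

$$z^2\big(p(-g)+\|u\|^2\big)+2z\operatorname{Re}(u^*v)+t-r+iq\xi=0.\tag{2.3}$$

Put $z=|z|e^{i\varphi}$ and

$$X=|z|^2\big(p(-g)+\|u\|^2\big)-r,\qquad B=2|z|\operatorname{Re}(u^*v),\qquad D=X+2r-t.$$

Since $p(-g)\ge p(-\lambda)$, we have $X>|z|^2\|u\|^2$. Also $D\ge X+q^2$. Dividing (2.3) by $e^{i\varphi}$ and taking imaginary and real parts gives

$$D\sin\varphi+q\xi\cos\varphi=0,\qquad (X+t)\cos\varphi+q\xi\sin\varphi=-B.$$

Eliminating $\varphi$, we obtain

$$\begin{aligned}|B|\sqrt{D^2+q^2\xi^2}&=\big|D\|v\|^2+XD+\xi^2(D-q^2)\big|\\&\ge D\|v\|^2+X(D+\xi^2)\\&\ge2\|v\|\sqrt X\sqrt{D^2+q^2\xi^2}.\end{aligned}$$

The last step uses the arithmetic–geometric mean inequality and $D\ge q^2$. The middle line is positive, so $B\ne0$ and hence $v\ne0$. Therefore $|B|\ge2\|v\|\sqrt X>2|z|\,\|u\|\,\|v\|\ge|B|$, a contradiction.

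For any quadratic $p$, Lagrange interpolation at $0,\pm i$ gives

$$|p(-\lambda)|\le\left(1+\lambda^2+\lambda\sqrt{1+\lambda^2}\right)\max_{\zeta=0,\pm i}|p(\zeta)|.$$

The constant equals $1/(\delta q)$, which proves the second claim. □

The pair (2.2) has the factor $\sqrt{\delta q}$ per step. To reach $q$, define the *sweep of length $2n$* to be the ordered list

$$ia_1,\,-ia_1,\,ia_2,\,-ia_2,\,\ldots,\,ia_n,\,-ia_n,\qquad a_j=\sigma\cos\frac{(2j-1)\pi}{4n}.\tag{2.4}$$

Its error matrix is $P_n=T_{-ia_n}T_{ia_n}\cdots T_{-ia_1}T_{ia_1}$. Each factor has norm at most $2\kappa$. The main result is the following.

**Theorem 2.3.** *For all $\lambda,\sigma>0$,*

$$\lim_{n\to\infty}\Big(\sup_{A\in\mathcal A}\|P_n\|\Big)^{1/(2n)}=q.$$

To prove it, we add a complex number $z$ to all the angles in (2.4). The product then satisfies a difference equation in $z$, and its factors are close to $I$ when $|\operatorname{Im}z|$ is large. The next lemma carries this information back to $z=0$. Studying slowly varying difference equations along vertical lines is an idea from the complex WKB method of Buslaev and Fedotov [13]. The estimate needed here is proved directly, by freezing coefficients.

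Let $\Sigma_\gamma=\{re^{i\varphi}:r\ge0,\ |\varphi|\le\gamma\}$.

**Lemma 2.2.** *Let $Y>0$, $0<\gamma<\pi$, and $h=h_n\downarrow0$. Let $\mathcal L(y)$, $|y|\le Y$, be a norm-continuous family of bounded operators on a Banach space, with spectra disjoint from $\Sigma_\gamma$. Let $F_n$ take values in that space and be holomorphic near the rectangle $|\operatorname{Re}z|\le h$, $|\operatorname{Im}z|\le Y$. Suppose that, on the left half of this rectangle,*

$$F_n(z+h)=\mathcal L_n(z)F_n(z),\qquad \sup_z\|\mathcal L_n(z)-\mathcal L(\operatorname{Im}z)\|\to0.\tag{2.5}$$

*Put $\mu_n(y)=\max_{|x|\le h}\|F_n(x+iy)\|$ and $M_n=\max_{Y-h\le|y|\le Y}\mu_n(y)$. Then there is a constant $C$ such that, for all large $n$,*

$$\mu_n(y)\le Ce^{-\gamma(Y-|y|)/h}M_n,\qquad |y|\le Y.$$

**Proof.** Below, $C$ denotes constants independent of $n$ and $y$. The spectra of the operators $V_y=-\mathcal L(y)$ lie in one compact subset of $\{\zeta\ne0:|\arg\zeta|<\pi-\gamma\}$. Define $V_y^t$ by the holomorphic functional calculus, using the principal branch and a common contour in this sector. Then, for some $\eta>0$,

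$$\|V_y^t\|\le Ce^{(\pi-\gamma-\eta)|\operatorname{Im}t|},\qquad|\operatorname{Re}t|\le1.\tag{2.6}$$

Let $w(y)=e^{-\gamma(Y-|y|)/h}$ and $N_n=\max_{|y|\le Y}\mu_n(y)/w(y)$.

Fix $z=x+iy$ with $|x|\le h/2$ and $|y|\le Y-h$. The residue theorem on the rectangle $|\operatorname{Re}t|\le\frac12$, $|y+h\operatorname{Im}t|\le Y$ gives

$$F_n(z)=\frac1{2i}\oint\frac{V_y^{-t}F_n(z+ht)}{\sin\pi t}\,dt.$$

On the horizontal sides, $|\operatorname{Im}t|\ge(Y-|y|)/h\ge1$. By (2.6), these sides contribute at most $Cw(y)M_n$ in norm.

Put $z_s=z-h/2+ihs$. By (2.5), the two vertical sides together contribute

$$\frac12\int_{|y+hs|\le Y}\frac{V_y^{-1/2-is}\,\big(\mathcal L_n(z_s)-\mathcal L(y)\big)F_n(z_s)}{\cosh\pi s}\,ds.$$

Since $\|F_n(z_s)\|\le N_nw(y)e^{\gamma|s|}$, this has norm at most

$$CN_nw(y)\int_{|y+hs|\le Y} e^{-\eta|s|}\,\|\mathcal L_n(z_s)-\mathcal L(y)\|\,ds.$$

The integral tends to zero uniformly in $z$, by (2.5) and the boundedness and uniform continuity of $\mathcal L$.

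For large $n$, the operators $\mathcal L_n(z)$ and their inverses are uniformly bounded. Hence (2.5) gives $\mu_n(y)\le C\max_{|x|\le h/2}\|F_n(x+iy)\|$. We conclude that

$$\mu_n(y)/w(y)\le CM_n+o(1)N_n\qquad(|y|\le Y-h).$$

For the remaining $y$, the left side is at most $e^\gamma M_n$. Thus $N_n\le CM_n+o(1)N_n$, and the last term can be absorbed. □

We also use the two-constants theorem [12]. Suppose that matrix functions $f_n$ are holomorphic near the disc $|\tau|\le c$ and satisfy $\|f_n\|\le C^{2n}$ there. Then

$$\|f_n(0)\|\le C^{2n\omega_\epsilon}\Big(\max_{[\epsilon,c]}\|f_n\|\Big)^{1-\omega_\epsilon},\qquad 0<\epsilon<c.$$

Here $\omega_\epsilon=\frac4\pi\arctan\sqrt{\epsilon/c}$ is the harmonic measure of the circle, at $0$, in the disc slit along $[\epsilon,c]$. Since $\omega_\epsilon\to0$ as $\epsilon\to0$,

$$\limsup_n\|f_n(0)\|^{1/(2n)}\le\sup_{0<\epsilon<c}\ \limsup_n\ \max_{[\epsilon,c]}\|f_n\|^{1/(2n)}.\tag{2.7}$$

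**Proof of Theorem 2.3.** By Theorem 2.1, only the upper bound is needed. In Steps 1 and 2, $H=H^*\succeq\lambda$ and $S=-S^*$ are fixed bounded operators on a Hilbert space, with $S$ invertible and $\|S\|<1$. Step 3 passes to the whole class $\mathcal A$.

*Step 1: the spectrum of a pair.* Write $S=iK$, and put

$$W(\theta)=T_{-ia}T_{ia}=(H-ia)^{-1}(a+K)(H+ia)^{-1}(a-K),\qquad a=\cos\theta.$$

This function is holomorphic wherever $\pm ia\notin\operatorname{sp}H$, in particular for $|\operatorname{Re}\theta|<\pi/2$. It tends to $I$ as $|\operatorname{Im}\theta|\to\infty$, uniformly in $\operatorname{Re}\theta$. For real $y$ it has the following properties.

(a) $\operatorname{sp}W(iy)\subset(0,\infty)$. Indeed, $a=\cosh y>\|K\|$, so $W(iy)$ is the product of the invertible positive operators $(H-ia)^{-1}(a+K)(H+ia)^{-1}$ and $a-K$.

(b) If $|y|<\operatorname{arsinh}\lambda$, then $\operatorname{sp}W(\pi/2+iy)\subset(-\infty,0)$. Indeed, with $s=\sinh y\in(-\lambda,\lambda)$,

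$$-W(\pi/2+iy)=(H-s)^{-1}\cdot(s-S)^*(H+s)^{-1}(s-S),$$

which is again a product of two invertible positive operators.

(c) If $0<\theta_0<\pi/2$ and $y\ne0$, then $\operatorname{sp}W(\theta_0+iy)$ does not meet $[0,\infty)$. Indeed, $\operatorname{Im}a^2=-\frac12\sin2\theta_0\sinh2y\ne0$. So $a$ is not real, and $W$ is invertible. For $z>0$, the operator in Lemma 2.1 is

$$Q(z)=(zH+S)^*(zH+S)+a^2(z^2-1).$$

For $z\ne1$ this is a self-adjoint operator plus a nonreal scalar, and for $z=1$ it is $A^*A$. It is invertible in both cases.

*Step 2: the rate for fixed operators.* Fix $0<y_1<\operatorname{arsinh}\lambda$, $0<\gamma<\pi$ and $\varepsilon>0$. By (b), compactness and upper semicontinuity of the spectrum, every $\theta_0<\pi/2$ close enough to $\pi/2$ satisfies

$$\operatorname{sp}W(\theta_0+iy)\cap\Sigma_\gamma=\emptyset,\qquad|y|\le y_1.\tag{2.8}$$

Fix such a $\theta_0$. Choose $Y>y_1+1$ so that $\|W(\theta)\|\le1+\varepsilon$ for $|\operatorname{Im}\theta|\ge Y-1$. By (c), (2.8) and compactness, there is $\gamma_0\in(0,\pi)$ with

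$$\operatorname{sp}W(\theta_0+iy)\cap\Sigma_{\gamma_0}=\emptyset,\qquad|y|\le Y.\tag{2.9}$$

Let $h=\pi/(2n)$, $m=\lfloor\theta_0/h\rfloor$, and

$$F_n(z)=W\big(z+(m-\tfrac12)h\big)\cdots W\big(z+\tfrac32h\big)W\big(z+\tfrac12h\big).$$

Replacing $z$ by $z+h$ adds a factor on the left and removes one on the right:

$$F_n(z+h)=W\big(z+(m+\tfrac12)h\big)\,F_n(z)\,W\big(z+\tfrac12h\big)^{-1}.$$

For large $n$, the inverse exists on the rectangle of Lemma 2.2, by (a). Thus (2.5) holds in the Banach space of bounded operators, with

$$\mathcal L(y)Z=W(\theta_0+iy)\,Z\,W(iy)^{-1}.$$

Left and right multiplications commute. Hence every point of $\operatorname{sp}\mathcal L(y)$ is a point of $\operatorname{sp}W(\theta_0+iy)$ divided by a point of $\operatorname{sp}W(iy)$. The divisor is positive by (a), so (2.8) and (2.9) also hold for $\operatorname{sp}\mathcal L(y)$.

Apply Lemma 2.2 first with $(Y,\gamma_0)$. Since $M_n\le(1+\varepsilon)^n$, it gives $\mu_n(y)\le C(1+\varepsilon)^n$ for all $|y|\le Y$. A second application, with $(y_1,\gamma)$, then gives

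$$\|F_n(0)\|\le C'e^{-\gamma y_1/h}(1+\varepsilon)^n.$$

The product $P_n$ is obtained from $F_n(0)$ by adding $2(n-m)$ factors of norm at most $2/\lambda$. Therefore

$$\limsup_n\|P_n\|^{1/(2n)}\le e^{-\gamma y_1/\pi}(1+\varepsilon)^{1/2}(2/\lambda)^{1-2\theta_0/\pi}.$$

Let $\theta_0\to\pi/2$ and $\varepsilon\to0$, and then let $\gamma\to\pi$ and $y_1\to\operatorname{arsinh}\lambda$. By (2.1), the right side tends to $q$.

*Step 3: uniformity.* Let $\mathcal A_\epsilon\subset\mathcal A$ consist of the matrices for which $\|H\|\le\lambda+1/\epsilon$ and all singular values of $S$ lie in $[\epsilon,1-\epsilon]$. For each $n$, choose a matrix in $\mathcal A_\epsilon$ that attains at least half of $\sup_{\mathcal A_\epsilon}\|P_n\|$. Step 2 applies to the direct sum of all these matrices. Hence

$$\limsup_n\Big(\sup_{\mathcal A_\epsilon}\|P_n\|\Big)^{1/(2n)}\le q,\qquad0<\epsilon<\tfrac12.\tag{2.10}$$

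Now let $A\in\mathcal A$ and $c=1/(2+2\lambda)$. With the convention $\operatorname{sgn}0=1$, define

$$H(\tau)=\lambda+(H-\lambda)\big(1+\tau(H-\lambda)\big)^{-1},\qquad S(\tau)=(1-2\tau)S+i\tau\operatorname{sgn}K.$$

The matrix $H(\tau)+S(\tau)$ equals $A$ at $\tau=0$ and belongs to $\mathcal A_\epsilon$ for $\epsilon\le\tau\le c$.

Let $\alpha\in[-i,i]$. On an eigenvector of $H-\lambda$ with eigenvalue $d\ge0$, the resolvent $(\alpha+H(\tau))^{-1}$ acts as

$$\frac{1+\tau d}{\alpha+\lambda+d+(\alpha+\lambda)\tau d}.$$

For complex $|\tau|\le c$, the numerator has modulus at most $1+d/(2\lambda)$, and the denominator has real part at least $\lambda+d/2$. So the resolvent extends holomorphically to this disc, with norm at most $1/\lambda$. Also $\|\alpha-S(\tau)\|\le3$ there. The corresponding product $P_n(\tau)$ is therefore holomorphic and bounded by $(3/\lambda)^{2n}$.

Finally, for each $n$ choose $A\in\mathcal A$ attaining at least half of $\sup_{\mathcal A}\|P_n\|$, and let $f_n(\tau)=P_n(\tau)$. Then (2.7) and (2.10) give the theorem. □

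A single infinite sequence of shifts can now be formed.

**Corollary 2.1.** *Use the sweeps (2.4) with $n=1,2,3,\ldots$ in succession. Then*

$$\lim_{k\to\infty}\Big(\sup_{\mathcal A}\|E_k\|\Big)^{1/k}=q.$$

*No sequence of shifts depending only on $\lambda$ and $\sigma$ has a smaller lower limit.*

**Proof.** Given $\varepsilon>0$, Theorem 2.3 gives $\sup_{\mathcal A}\|P_n\|\le(q+\varepsilon)^{2n}$ for all but finitely many $n$. At step $k$, the unfinished sweep contains $O(\sqrt k)$ factors of norm at most $2/\lambda$. Hence $\sup_{\mathcal A}\|E_k\|\le e^{O(\sqrt k)}(q+\varepsilon)^k$. The lower bound is Theorem 2.1. □

We add some remarks on these results.

- As in [2], neither the shifts nor the bounds involve the largest eigenvalue of $H$ or the order of $A$.
- The number $q$ is also the classical factor of the Concus–Golub–Widlund method [14,15], which uses a three-term recurrence and polynomials in the single matrix $H^{-1}S$. Corollary 2.1 shows that the choice of shifts in (1.2) is enough to match it.
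- The matrices $\alpha_\pm+H$ are normal but not Hermitian. They are adjoints of each other, so one factorization serves both steps. Their condition number is at most $1+\sqrt2\,\|H\|/\sigma$.
- Theorem 2.3 is an asymptotic statement in exact arithmetic, and we have not estimated the factor $e^{o(n)}$ in it. For large $\kappa$, parts of a long sweep can amplify rounding errors exponentially. The pair (2.2) is the more natural choice for computation.

## 3. Examples

The first example compares the factors above, and the second shows that Theorem 2.3 depends on the order of the shifts.

**Example 1.** For a factor $f$ per step, the asymptotic number of steps needed to gain six digits is $\lceil\ln10^{-6}/\ln f\rceil$. Table 1 evaluates this formula; it does not report measured iteration counts.

**Table 1.** Step counts corresponding to the worst-case asymptotic factors.

| Shifts | $f$ | $\kappa=1$ | $\kappa=10$ | $\kappa=100$ |
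|---|---|---|---|---|
| Constant shift of [2] (optimal among real sequences) | $\delta$ | 40 | 2777 | 276325 |
| Conjugate pair (2.2) | $\sqrt{\delta q}$ | 23 | 264 | 2750 |
| Sweeps of Corollary 2.1 | $q$ | 16 | 139 | 1382 |

**Example 2.** Let $m=\lceil n/2\rceil$, and let $\widetilde P_n$ be the error matrix obtained by exchanging the two adjacent shifts $ia_m$ and $-ia_m$ in (2.4). If $H$ and $S$ commute, then $\widetilde P_n=P_n$. Nevertheless,

$$\limsup_n\Big(\sup_{\mathcal A}\|\widetilde P_n\|\Big)^{1/(2n)}\ge e^{2\mathsf G/\pi}q>1.79\,q,\tag{3.1}$$

where $\mathsf G=0.9159\ldots$ is Catalan's constant. The right side exceeds $1$ when $\kappa\ge2$.

To prove (3.1), take $\sigma=1$ and

$$H=\lambda I+\tau\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad S=\begin{pmatrix}i&0\\0&0\end{pmatrix}.$$

Then $A=H+S\in\mathcal A$ for $\tau\ge0$. From $T_\alpha=I-(\alpha+H)^{-1}A$ we obtain

$$T_{-ia}T_{ia}-T_{ia}T_{-ia}=2ia\,(H^2+a^2)^{-1}(SH-HS)(H^2+a^2)^{-1}A.$$

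Hence $f_n(\tau)=(P_n-\widetilde P_n)/\tau$ is holomorphic near the disc $|\tau|\le\lambda/4$, and it is bounded there by $C^{2n}$. Its $(1,2)$ entry at $\tau=0$ has modulus

$$\frac{2\lambda a_m}{\lambda^2+a_m^2}\cdot\frac{\prod_{j<m}a_j^2\ \prod_{j>m}(1-a_j^2)}{\prod_{j=1}^n(\lambda^2+a_j^2)}.$$

By convergence of Riemann sums, the logarithm of this quantity divided by $2n$ tends to

$$\frac4\pi\int_0^{\pi/4}\ln\cos\theta\,d\theta-\frac1\pi\int_0^{\pi/2}\ln(\lambda^2+\cos^2\theta)\,d\theta=\Big(\frac{2\mathsf G}\pi-\ln2\Big)+\ln(2q).$$

By (2.7), the lower bound in (3.1) holds with $P_n-\widetilde P_n$ in place of $\widetilde P_n$. By Theorem 2.3, $P_n$ has the strictly smaller worst-case rate $q$, and (3.1) follows.
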